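# SELF–PROGRAMMING OF DIPOLE NETWORKS FOR CHARACTERS IN ALL POSITIONS: THE CRITICAL SIZE OF THE INPUT WINDOW

Claude

*Autonomous unpublished manuscript*

This paper asks when triangular self–programming with short–range dipoles can give a separate index to every character of a font in every position, and how large an input window may be needed to expose a failure. In the plane, a font that can be learned in all windows has at most five characters, and five are possible. For a fixed number $m\ge2$ of $L\times L$ characters, the side of the first window in which a font fails has worst–case order $L^3$ when $m$ is 4 or 5, and order $L$ otherwise. The corresponding classification is proved in every fixed dimension $d\ge2$, where the exponent 3 becomes $d+1$. The same argument gives the exact exponent of the weights in the hypercube bound for bounding games with a fixed number (at least $d+2$) of edges.

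## 1. Introduction

In reading and visual inspection tasks, an object seldom appears at a prescribed place. The network has to report both what the object is and where it is. Hidden layers that repeat one local operation over the whole image are the usual means of processing shifted inputs (LeCun *et al.*, 1989).

The short–range dipoles of Zaremba and Porada (1992) form such a layer. A dipole is active when one pixel is black and a specified neighbour is white. Their triangular self–programming procedure indexes a family of images in one pass, provided that the family is *separable*: in some order, each image activates a dipole that no earlier image has activated. They tested the procedure on an alphabet, with one training image for each character.

Suppose now that all shifts of the characters are to be indexed. Enlarging the window adds training images, so a font may be separable in one window and fail in a larger one. How late can the first failure occur? If only linear independence were required, Cramer's rule for Laurent polynomials would reveal any failure in a window proportional to the size $L$ of the characters. We show that separability behaves in this way for planar fonts of two or three characters, and of six or more. With four or five characters, the first failure can be delayed to a window of side proportional to $L^3$, and no further. This delay occurs even with connected characters.

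The obstructions to separability are known in coding theory as stopping sets (Di *et al.*, 2002). A related elimination process for the shifts of one shape is studied by Salo and Schabanel (2024). In each fixed direction, our problem gives a tropical linear system, and such systems are equivalent to mean payoff games (Akian *et al.*, 2012; Grigoriev and Podolskii, 2015).

The closest quantitative result concerns bounding games, in which a player tries to keep a sum of vectors in $\mathbb Z^d$ bounded. Jurdziński *et al.* (2015, Lemma 3.1) proved that, on a graph with vertex set $V$ and weights of norm at most $W$, a winning player can keep the norm of the sum at most
$$(4|V|W)^{2(d+2)^3}.$$
Colcombet *et al.* (2017) developed the method further. The exponent above is 128 in the plane. For a fixed number of edges, we replace the exponent of $W$ by the optimal value $d+1$. Our constants are not claimed to be polynomial in the size of the graph.

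Section 2 states the main theorem, gives a convex test for separability, and determines the largest separable fonts. Section 3 contains the bounds on the window, the example that attains the largest order, and the application to games.

## 2. The Indexing of Shifted Characters

Fix $d\ge2$ and put
$$U=\{-1,0,1\}^d\setminus\{0\},\qquad \kappa=(3^d+1)/2 .$$
Two pixels of $\mathbb Z^d$ are neighbours if their difference is in $U$. Connectedness refers to this relation. For a finite image $X\subset\mathbb Z^d$ and $u\in U$, let
$$\partial_uX=\{p\in X:\ p+u\notin X\}.$$
The image activates the short–range dipole $(u,p)$ exactly when $p\in\partial_uX$.

A *font* is a list of nonempty finite images $X_1,\dots,X_m$, called characters, no two of which are shifts of each other. It has *size* $L$ if each character fits in a cube of $L^d$ pixels. The *placement* $(j,t)$ is the image $t+X_j$.

**Definition 1.** A font is *separable in the window* $N$ if the family of all its placements contained in $\{1,\dots,N\}^d$ is separable. (The window has a white frame, so dipoles pointing out of it are available.) The font is *separable* if this holds for all $N$. Otherwise, the least $N$ for which it fails is its *critical window*. We denote by $N_d(m,L)$ the largest critical window of a non–separable font of size $L$ with $m$ characters.

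**Theorem 1.** *A separable font with $m$ characters exists if, and only if, $m\le\kappa$. Every font with one character is separable. For fixed $d\ge2$ and $m\ge2$, as $L\to\infty$,*
$$N_d(m,L)=\begin{cases}\Theta(L^{d+1})&\text{if }4\le m\le\kappa,\\ \Theta(L)&\text{otherwise.}\end{cases}$$

The proof will be completed at the end of paragraph 3.3.

### 2.1. Stopping Sets

It is useful to allow more general hidden layers. A *table* is an array of finite, possibly empty, sets $S_{ij}\subset\mathbb Z^d$, with rows $i=1,\dots,r$ and characters $j=1,\dots,m$. The placement $(j,t)$ activates the neurons $(i,z)$ with $z\in t+S_{ij}$. The table of a font is $S_{uj}=\partial_uX_j$, and all its entries are nonempty.

**Definition 2.** A *stopping set* is a finite nonempty set $T$ of placements such that no neuron is activated by exactly one member of $T$. We write $T_j=\{t:(j,t)\in T\}$.

**Proposition 1.** *A finite family of placements is separable if, and only if, it contains no stopping set.*

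**Proof.** In any ordering, the last member of a stopping set activates no new neuron. Conversely, if there is no stopping set, some member of the family activates a neuron alone. Put this member last and order the rest by induction. ■

By an *order* on $\mathbb Z^d$ we mean a total order invariant under shifts.

**Proposition 2.** *Let $T$ be a stopping set and $\preceq$ an order. If $T_j$ and $S_{ij}$ are nonempty, there is $k\ne j$, with $T_k$ and $S_{ik}$ nonempty, such that*
$$\max T_j+\max S_{ij}\ \preceq\ \max T_k+\max S_{ik}.\tag{1}$$

**Proof.** Let $z$ be the left–hand side. The only member of $T$ with character $j$ that activates $(i,z)$ is $(j,\max T_j)$. Hence $z\in T_k+S_{ik}$ for some $k\ne j$. ■

In particular, a font with one character has no stopping set.

### 2.2. The Convex Test for Separability

Let $h_P(\theta)=\max_{p\in P}\theta\cdot p$ be the support function of a compact set $P$, with $h_\emptyset=-\infty$. Put $a_{ij}=h_{S_{ij}}$.

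**Definition 3.** A vector $g\in(\mathbb R\cup\{-\infty\})^m$ with at least one finite entry is *balanced at* $\theta$ if
$$g_j+a_{ij}(\theta)\le\max_{k\ne j}\big(g_k+a_{ik}(\theta)\big)\qquad\text{for all }i,j.\tag{2}$$

We call $g_j+a_{ij}(\theta)$ the *score* of character $j$ in row $i$. Condition (2) says that a finite largest score in a row is attained at least twice.

For a polytope $Q\subset\mathbb R^d$, we have
$$(d+1)Q=\operatorname{vert}Q+dQ.\tag{3}$$
Indeed, by Carathéodory's theorem, each point of $Q$ is a convex combination of vertices in which some weight is at least $1/(d+1)$. Thickening a set by means of (3) is a device familiar from the theory of eroders originating with Toom (1980).

**Theorem 2.** *If $T$ is a stopping set, then $(h_{T_j}(\theta))_j$ is balanced at every $\theta$. Conversely, let $P_1,\dots,P_m$ be lattice polytopes, some possibly empty, such that $(h_{P_j}(\theta))_j$ is balanced at every $\theta$. If all $P_j$ and $S_{ij}$ lie in $[-M,M]^d$, there is a stopping set whose positions have maximum norm at most $(2dr+1)M$.*

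**Proof.** For the first statement, apply (1) to an order that begins by comparing the values of $\theta$.

For the converse, put $Q_i=\operatorname{conv}\bigcup_j(P_j+S_{ij})$ and $Z=d\sum_iQ_i$, omitting empty summands. Define
$$T_j=(P_j+Z)\cap\mathbb Z^d.$$
These sets are not all empty, and they satisfy the stated bound.

Suppose that a member of $T$ activates $(i,z)$. Then $z\in Q_i+Z$, so (3) gives $z=q+z'$, where $q$ is a vertex of $Q_i$ and $z'\in Z$. Apply (2) at a direction exposing $q$. For two different characters $k$ we obtain $q=p_k+s_k$, with $p_k\in P_k$ and $s_k\in S_{ik}$. For both, $z-s_k=p_k+z'$ belongs to $T_k$. Thus $(i,z)$ is activated twice. ■

Consequently, the separability of a font depends only on the convex hulls of the sets $\partial_uX_j$.

### 2.3. The Number of Characters

**Theorem 3.** *There is a separable font with $\kappa$ characters. A font of size $L$ with more than $\kappa$ characters is not separable in the window $N=d(\kappa+1)L$.*

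**Proof.** Choose $\theta$ orthogonal to no vector of $U$. Let $w_1,\dots,w_{\kappa-1}$ be the vectors of $U$ with $\theta\cdot w<0$, and put $w_\kappa=-w_1$. Take
$$X_j=\{0,w_1,\dots,w_{j-1}\},\qquad j=1,\dots,\kappa.$$
The origin is the only maximizer of $\theta$ in $X_j$. Therefore $a_{w_i,j}(\theta)$ is zero for $j\le i$ and negative for $j>i$.

If $T$ were a stopping set, let $j$ be the least index maximizing $h_{T_j}(\theta)$. Character $j$ alone would have the largest score in row $w_j$, contrary to Theorem 2.

For the second statement, let $x$ be the indicator vector of an image in the window. The output of dipole $(u,p)$ is $x_p-x_px_{p+u}$. There are $N^d$ pixels and at most $(\kappa-1)N^d$ unordered pairs of neighbours in the window. Hence the internal representations span a space of dimension at most $\kappa N^d$. Separable representations are linearly independent, whereas the number of placements is at least
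$$(\kappa+1)(N-L+1)^d>(\kappa+1)N^d(1-dL/N)=\kappa N^d .$$
■

In the plane, take $w_1,\dots,w_4$ to be $(-1,0),(-1,-1),(0,-1),(1,-1)$. The five characters are then a pixel, a domino, an L–tromino, a square, and a P–pentomino. Any six characters of size $L$ fail in the window $12L$.

## 3. The Critical Window

By Proposition 1, an upper bound on the critical window is obtained by replacing an arbitrary stopping set with one of small diameter.

### 3.1. The Case of Two or Three Characters

**Theorem 4.** *A non–separable font of size $L$ with two or three characters has critical window at most $C(d)L$.*

**Proof.** Shift the characters into $[-L,L]^d$ and number the rows. Define the real functions
$$f_j=\min_i\Big(\max_{k\ne j}(a_{ik}-a_{1k})-a_{ij}\Big).\tag{4}$$
We first show that $f(\theta)$ is balanced at every $\theta$. Fix $\theta$ and omit it from the notation.

Theorem 2 supplies a balanced vector $g$. Add a constant to its entries so that the largest score in row 1 is zero. Then $g_j\le-a_{1j}$ for all $j$, with equality at least twice. As $m\le3$, there is an index $j^*$ such that equality holds for all $j\ne j^*$.

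By (2) and (4), $g_j\le f_j$. Taking $i=1$ in (4) gives $f_j\le-a_{1j}$. Hence $f_j=g_j=-a_{1j}$ for $j\ne j^*$. For these $j$, inequality (2) for $f$ follows from the one for $g$. For $j=j^*$, it follows directly from (4).

Differences of support functions of lattice polytopes are closed under addition, subtraction, maximum and minimum, because
$$\max(h_P-h_Q,\ h_{P'}-h_{Q'})=h_{\operatorname{conv}((P+Q')\cup(P'+Q))}-h_{Q+Q'} .$$
The number of operations in (4) is bounded in terms of $d$. Thus $f_j=h_{P'_j}-h_{Q'_j}$ for lattice polytopes contained in a cube $[-C'(d)L,C'(d)L]^d$. The polytopes
$$P_j=P'_j+\sum_{k\ne j}Q'_k$$
have support functions $f_j+\sum_kh_{Q'_k}$, which are balanced everywhere. Theorem 2 completes the proof. ■

### 3.2. The General Case

**Theorem 5.** *Let a table have $r$ rows, $m$ characters, and entries in $[-L,L]^d$, where $L\ge1$. If character $j_0$ occurs in a stopping set, then $(j_0,0)$ belongs to a stopping set whose positions have maximum norm at most $C(d,m,r)L^{d+1}$.*

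We will grow the new set from $(j_0,0)$, covering each activated neuron with a placement chosen by Proposition 2. Lexicographic orders and cycle decompositions are used for a similar purpose by Jurdziński *et al.* (2015). The bound comes from the rule for changing the order, which records the faces of a polytope spanned by recently selected vertices. This rule resembles the latest appearance record of Gurevich and Harrington (1982). We construct the polytope first.

A *cycle* is a sequence $j_1,i_1,j_2,\dots,j_q,i_q,j_{q+1}=j_1$ in which the characters $j_1,\dots,j_q$ are distinct and all sets $S_{i_pj_p}$, $S_{i_pj_{p+1}}$ are nonempty. Its *cycle function* is
$$\gamma=\sum_{p=1}^q\big(a_{i_pj_p}-a_{i_pj_{p+1}}\big).\tag{5}$$

For a nonempty face $F$ of a polytope $\Pi$, let $\mathcal N(F)$ be its closed normal cone. It consists of the directions that attain their maximum over $\Pi$ at every point of $F$. Fix a vector $\theta_F$ in the relative interior of $\mathcal N(F)$. We allow $F=\Pi$.

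**Proposition 3.** *There is a lattice polytope $\Pi$, with $[-1,1]^d\subset\Pi\subset[-C_1L,C_1L]^d$ and $C_1=C_1(m,r)$, such that for every nonempty face $F$:*

a) *a point of $S_{ij}$ that maximizes $\theta_F$ on $S_{ij}$ also maximizes every $\theta\in\mathcal N(F)$ there;*

b) *if a cycle function $\gamma$ is positive somewhere on $\mathcal N(F)$, then $\gamma\ge0$ on $\mathcal N(F)$ and $\gamma(\theta_F)>0$.*

**Proof.** Write each cycle function as $h_P-h_Q$, where $P$ and $Q$ are the Minkowski sums of convex hulls corresponding to the two parts of (5). Let $\Pi$ be the Minkowski sum of $[-1,1]^d$, all nonempty $\operatorname{conv}S_{ij}$, and the polytopes $\operatorname{conv}(P\cup Q)$ of all cycles. Each summand is first shifted by a lattice vector so that it contains the origin. The number of summands is bounded in terms of $m$ and $r$, which gives the size of $\Pi$.

The function $h_\Pi$ is linear on $\mathcal N(F)$. The support functions of the summands are convex and add up to $h_\Pi$, so they too are linear there. We also use the fact that a nonnegative linear function on $\mathcal N(F)$ vanishes identically if it vanishes at $\theta_F$.

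Applying this fact to $a_{ij}(\theta)-\theta\cdot s$ proves a).

Both $\gamma$ and $|\gamma|=2h_{P\cup Q}-h_P-h_Q$ are linear on $\mathcal N(F)$. Hence $\gamma$ cannot take both signs there, and b) follows. ■

**Proof of Theorem 5.** Each facet of $\Pi$ has an integer outer normal $v$ with $\|v\|_1\le C_2L^{d-1}$, where $C_2=C_2(d,m,r)$. It is formed from the cofactors of $d-1$ independent differences of vertices. Put
$$\Delta=2C_2L^d,\qquad \lambda=dm\Delta,\qquad \Omega=(d+1)\lambda\,\Pi .$$
It is enough to find a stopping set containing $(j_0,0)$ with positions in $\Omega$. By (3), for each $x\in\Omega$ we can fix a vertex $b(x)$ of $\Pi$ such that
$$x\in\lambda\,b(x)+d\lambda\,\Pi.\tag{6}$$

*The walks.* Let $T$ be the given stopping set. A walk starts at $(j_0,x_0)$, with $x_0=0$. Suppose that it has reached $(j_t,x_t)$, that $T_{j_t}\neq\emptyset$, and that $x_0,\dots,x_t\in\Omega$.

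For $\sigma\le t$, let $F(\sigma,t)$ be the smallest face of $\Pi$ containing $b(x_\sigma),\dots,b(x_t)$. Let $\preceq_t$ be the order that compares the vectors
$$\big(\theta_{F(0,t)}\cdot z,\ \dots,\ \theta_{F(t,t)}\cdot z,\ z_1,\dots,z_d\big)$$
lexicographically.

To extend the walk, choose any row $i_t$ and any $s_t\in S_{i_tj_t}$. Let $j_{t+1}\ne j_t$ be a character supplied by Proposition 2 for this row and this order. Set
$$s'_t=\max\nolimits_{\preceq_t}S_{i_tj_{t+1}},\qquad x_{t+1}=x_t+s_t-s'_t.$$
The old and the new placement both activate the neuron $(i_t,x_t+s_t)$.

We will prove that $x_{t+1}\in\Omega$. The endpoints of all walks then form a finite set. Every neuron activated by an endpoint is activated by another endpoint, so this is the required stopping set.

*The last approach to a facet.* Fix a facet $G$ with the normal $v$ chosen above, and put $H=h_\Omega(v)$. We must show that $v\cdot x_{t+1}\le H$. One step changes $v\cdot x$ by at most $\Delta$.

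Let $\tau\in\{0,\dots,t+1\}$ be the least index such that $b(x_p)\in G$ for all $\tau\le p\le t$. If $\tau>0$, integrality gives $v\cdot b(x_{\tau-1})\le h_\Pi(v)-1$. By (6), $v\cdot x_{\tau-1}\le H-\lambda$, and so
$$v\cdot x_\tau\le H-\lambda+\Delta.\tag{7}$$
This also holds when $\tau=0$, since $x_0=0$ and $H\ge\lambda$.

As $p$ runs from $\tau$ to $t$, the faces $F(\tau,p)$ increase and stay in $G$. Their dimensions lie between $0$ and $d-1$. These steps therefore split into at most $d$ consecutive blocks, on each of which $F(\tau,p)$ is constant.

*The increase during one block.* Consider a block on which $F(\tau,p)=F$. For $\sigma\le\tau$, the face $F(\sigma,p)$ is the smallest face containing $F$ and $b(x_\sigma),\dots,b(x_\tau)$. Hence the vectors
$$\theta^\sigma=\theta_{F(\sigma,p)},\qquad\sigma=0,\dots,\tau,$$
do not depend on $p$ within the block. All of them lie in $\mathcal N(F)$, and $\theta^\tau=\theta_F$. Also $v\in\mathcal N(F)$, because $F\subset G$.

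Put $\Phi z=(\theta^0\cdot z,\dots,\theta^\tau\cdot z)$, and let $\Lambda_j$ be the lexicographic maximum of $\Phi T_j$. Each order used in the block begins by comparing $\Phi z$. Thus $\Phi(\max_{\preceq_p}T_j)=\Lambda_j$ throughout the block.

By Proposition 3a), one point of a nonempty $S_{ij}$ maximizes all coordinates of $\Phi$ at once. Therefore $\max_{\preceq_p}S_{ij}$ maximizes them all. In particular it maximizes $\theta_F$, and hence also $v$. Writing $\gamma_p=a_{i_pj_p}-a_{i_pj_{p+1}}$, we obtain
$$v\cdot(x_{p+1}-x_p)\le\gamma_p(v).\tag{8}$$
Applying $\Phi$ to (1) gives
$$\big(\gamma_p(\theta^0),\dots,\gamma_p(\theta^\tau)\big)\ \le_{\rm lex}\ \Lambda_{j_{p+1}}-\Lambda_{j_p}.\tag{9}$$

Follow the sequence of characters in the block, removing a cycle whenever a character repeats. This partitions the steps into cycles and at most $m-1$ remaining steps. Summing (9) over a cycle with function $\gamma$ yields
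$$\big(\gamma(\theta^0),\dots,\gamma(\theta^\tau)\big)\le_{\rm lex}0.$$
If $\gamma(v)$ were positive, Proposition 3b) would make every coordinate of this vector nonnegative and the last one positive. So $\gamma(v)\le0$. By (8), the cycle does not increase $v\cdot x$. The whole block therefore increases $v\cdot x$ by at most $(m-1)\Delta$.

Adding the contributions of the blocks to (7), we get
$$v\cdot x_{t+1}\le H-\lambda+\Delta+d(m-1)\Delta\le H .$$
This holds for every facet, so $x_{t+1}\in\Omega$. ■

### 3.3. Example

**Theorem 6.** *Let $4\le m\le\kappa$ and $n\ge10$. There is a non–separable font of size $6n+5$, with $m$ connected characters, whose critical window exceeds $(n-5)n^d$.*

The font contains two pairs of almost identical characters. In a stopping set, the second pair must extend well beyond the first in one direction, but cannot do so in a nearly parallel direction. Only a very wide set can meet both requirements.

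**Proof.** *The characters.* Let $e_1,\dots,e_d$ be the unit vectors, and put
$$c_1=(n+1)e_1-e_2,\qquad c_i=e_i-ne_{i-1}\quad(2\le i\le d).$$
Since $e_1=c_1+c_2$ and $e_i=c_i+ne_{i-1}$, these vectors form a basis in which $e_d$ has positive integer coordinates. The dual basis $v_1,\dots,v_d$ satisfies
$$\begin{gathered}v_1=(1,n,\dots,n^{d-1}),\qquad v_2=\big(1,\,n+1,\,\dots,\,(n+1)n^{d-2}\big),\\ e_1=(n+1)v_1-nv_2.\end{gathered}\tag{10}$$

The *base* $D$ consists of the pixels of the plate $[-3n-2,3n+2]^{d-1}\times\{-n\}$, together with the pixels $p\pm e_d$ for each corner $p$ of the plate. Let
$$u_1=-e_d,\qquad u_2=e_1-e_d,\qquad u_3=-e_1-e_d.$$
For a list $V$ of these vectors, the *cone* $K(c;V)$ consists of the apex $c$ and all pixels reached from it by steps in $V$ that have last coordinate at least $-n$. Define
$$A'=D\cup\bigcup_{i\ge2}K(c_i;u_3),\qquad A=A'\cup K(0;u_1,u_3),$$
$$B'=D\cup K(c_1;u_1,u_2),\qquad B=B'\cup K(0;u_1,u_2,u_3).$$

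The remaining characters are defined using the open set of directions
$$\Gamma=\{\theta:\ \theta_1>0,\ \ \theta_{i+1}>(n-1)\theta_i\ \text{ for }i<d\},$$
which contains $v_1$ and $v_2$. All $\theta\in\Gamma$ order $U\cup\{0\}$ in the same way, namely lexicographically from the last coordinate. List the vectors $w\in U\setminus\{u_1,u_2,u_3\}$ with $\theta\cdot w<0$ in increasing order as $w_1,\dots,w_{\kappa-4}$. Put $w_{\kappa-3}=e_d$.

Let $K_0$ be the set of sums of at most $2n$ vectors from $\{u_1,u_2,u_3\}$, including the empty sum. Put
$$E_l=K_0+\{0,w_1,\dots,w_l\},\qquad l=1,\dots,m-4.$$
All $m$ characters are connected and fit in a cube of side $6n+5$.

*The support functions.* Let $X$ be one of $A',A,B',B$. We claim that $\operatorname{conv}\partial_uX$ is the convex hull of $\partial_uD$ and the apexes of those cones $K(c;V)$ of $X$ for which $u\notin V$.

Put $R=[-3n,3n]^{d-1}\times\{-n\}$. On every cone, the first $d-1$ coordinates have absolute value at most $2n+2$. Thus the corners of $R$ and the pixels of $D\setminus R$ have no neighbours in the cones. They belong to $\partial_uX$ exactly when they belong to $\partial_uD$. Those that do belong have a convex hull containing $R$: use the corners of $R$ if $u\cdot e_d\ne0$, and the pixels $p\pm e_d$ otherwise. This accounts for the base.

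If $u\in V$, no pixel of $K(c;V)$ above the plate lies in $\partial_uX$. If $u\notin V$, the apex lies in $\partial_uX$. Indeed, distinct apexes are at distance at least $n$ and have last coordinates in $\{-1,0,1\}$, so no other cone reaches a neighbour of $c$. Since $K(c;V)\subset\operatorname{conv}(\{c\}\cup R)$, the claim follows.

Write
$$\delta_u=h_{\partial_uD}(\theta),\qquad\alpha=\max_{i\ge2}\theta\cdot c_i,\qquad\beta=\theta\cdot c_1,\qquad t^+=\max(t,0).$$
For every $\theta$, the value $h_{\partial_uX}(\theta)$ is the larger of $\delta_u$ and the entry in Table 1. Moreover, $\delta_u\ge-n\theta_d$, because $-ne_d\in R$.

Tab. 1. Contributions of the apexes to the support functions.

| row | $A'$ | $A$ | $B'$ | $B$ |
|---|---|---|---|---|
| $u_1$ | $\alpha$ | $\alpha$ | $-\infty$ | $-\infty$ |
| $u_2$ | $\alpha$ | $\alpha^+$ | $-\infty$ | $-\infty$ |
| $u_3$ | $-\infty$ | $-\infty$ | $\beta$ | $\beta$ |
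| any other | $\alpha$ | $\alpha^+$ | $\beta$ | $\beta^+$ |

For $\theta\in\Gamma$, we have $\sum_{i<d}\theta_i<\theta_d/(n-2)$ and $h_D(\theta)=(3n+2)\sum_{i<d}\theta_i-(n-1)\theta_d$. As $n\ge10$, it follows that
$$-n\theta_d\le\delta_u\le-(n-5)\theta_d,\qquad|\alpha|,|\beta|\le\theta_d\qquad(\theta\in\Gamma).\tag{11}$$

*Non–separability.* Write $2ne_d=\sum_i\nu_ic_i$ with positive integers $\nu_i$. Let $Q=\{0,c_1,\dots,\nu_1c_1\}$. Let $P$ be the set of points of a path that starts at $\nu_1c_1-ne_d$ and makes $\nu_i$ steps $c_i$ for each $i\ge2$. This path ends at $ne_d$.

Every point of $P$ lies in $Q-ne_d$ or in some $P+c_i$ with $i\ge2$. Every point of $Q$ lies in $P-ne_d$ or in $Q+c_1$. Hence, for all $\theta$,
$$h_P\le\max(h_P+\alpha,\ h_Q-n\theta_d),\qquad h_Q\le\max(h_Q+\beta,\ h_P-n\theta_d).\tag{12}$$

Assign $\operatorname{conv}P$ to $A$ and $A'$, assign $\operatorname{conv}Q$ to $B$ and $B'$, and assign the empty set to each $E_l$. A primed character never scores more than its partner. If $A$ scores more than $A'$, its score is $h_P$ and exceeds $h_P+\alpha$. By (12), $B'$ then scores at least as much as $A$. The same reasoning applies to $B$. The assignment is therefore balanced everywhere, and Theorem 2 gives a stopping set.

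*The scores of the additional characters.* Let $T$ now be any stopping set, and let $\theta\in\Gamma$. Use the scores defined by $h_{T_j}(\theta)$, and put
$$H_A=h_{T_A\cup T_{A'}},\qquad H_B=h_{T_B\cup T_{B'}},\qquad\varepsilon_l=h_{T_{E_l}}(\theta).$$
By Table 1 and (11), the largest score of $A',A,B',B$ has the same value $\mu$ in all rows $w_i$.

The origin is the only maximizer of $\theta$ in $E_l$. Also, $w_i\in E_l$ exactly when $i\le l$. To see this, note that $K_0\cap U=\{u_1,u_2,u_3\}$, and that $\theta$ is at most $\theta\cdot w_j$ on $K_0+w_j$. Thus $h_{\partial_{w_i}E_l}(\theta)$ is zero for $l<i$ and negative for $l\ge i$.

If $\max_l\varepsilon_l>\mu$, take the least maximizing $l$. Then $E_l$ alone has the largest score in row $w_{l+1}$, contrary to Theorem 2. Consequently all $\varepsilon_l\le\mu$. In particular, $\mu$ is finite, and every $E_l$ scores less than $\mu$ in row $w_1$.

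In the rows $u_1,u_2,u_3$, the score of $E_l$ is at most
$$\mu-2n\theta_d\le\max(H_A,H_B)-(2n-1)\theta_d.$$
One of the first four characters scores at least $\max(H_A,H_B)-n\theta_d$ there. Hence, in each of the rows $u_1,u_2,u_3,w_1$, the largest score is attained twice among $A',A,B',B$.

*The width of a stopping set.* For $\theta\in\Gamma$, we have
$$\alpha<0\ \Rightarrow\ H_A+\alpha\le H_B-(n-5)\theta_d,\tag{13}$$
$$\beta<0\ \Rightarrow\ H_B+\beta\le H_A+\alpha^+.\tag{14}$$
If (13) failed, only $A$ and $A'$ could attain the largest score in row $u_1$. This would force $h_{T_A}=h_{T_{A'}}$ at $\theta$, and $A$ alone would then have the largest score in row $u_2$. If (14) failed, row $u_3$ would force $h_{T_B}=h_{T_{B'}}$, and $B$ alone would have the largest score in row $w_1$.

For small $\eta>0$, apply (13) at $v_1-\eta(v_2+\dots+v_d)$ and (14) at $v_2-\eta v_1$. If one pair of characters occurs in $T$, these inequalities show that the other does too. Since $\mu$ is finite, both occur. Letting $\eta\to0$, we obtain
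$$H_B(v_1)-H_A(v_1)\ge(n-5)n^{d-1},\qquad H_B(v_2)-H_A(v_2)\le1.$$

Choose $y\in T_B\cup T_{B'}$ maximizing $v_1$, and $x\in T_A\cup T_{A'}$ maximizing $v_2$. Then $v_1\cdot(y-x)\ge(n-5)n^{d-1}$ and $v_2\cdot(y-x)\le1$. By (10),
$$y_1-x_1\ge(n+1)(n-5)n^{d-1}-n\ge(n-5)n^d.$$
A window containing $T$ contains both $x+D$ and $y+D$, so its side exceeds $(n-5)n^d$.

This bound also shows that no two characters are shifts of each other. Two coinciding placements would form a stopping set in the window $6n+5$. ■

**Proof of Theorem 1.** The first two statements follow from Theorem 3 and Proposition 2. For $4\le m\le\kappa$, apply Theorem 5 with $r=3^d-1$, and Theorem 6 with $n=\lfloor(L-5)/6\rfloor$.

For the other values of $m\ge2$, the upper bounds are Theorems 3 and 4. For the lower bound, take $m$ characters of width exactly $L$, none containing two neighbouring pixels. Then $\partial_uX_j=X_j$, so $T_1=X_2$, $T_2=X_1$ defines a stopping set. No window smaller than $L$ contains a placement. ■

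### 3.4. Bounding Games

A bounding game is played on a finite directed graph whose edges carry weights in $\mathbb Z^d$. Every vertex has an outgoing edge and belongs to one of two players. Starting from a given vertex, the owner of the current vertex chooses the next edge. The first player tries to confine the accumulated weight to a bounded set.

**Theorem 7.** *Let $d\ge2$, and let the graph have at most $q$ edges, with weights in $[-W,W]^d$, where $W\ge1$. If the first player can confine the accumulated weight to some bounded set, she can keep its norm at most $C(d,q)W^{d+1}$. For $q\ge d+2$, the exponent cannot be lowered.*

**Proof.** A *challenge* at a vertex of the first player is the set of all its outgoing edges. At a vertex of the second player, each single outgoing edge is a challenge. Call a set of pairs $(j,x)$ *closed* if, for each of its members $(j,x)$, every challenge at $j$ contains an edge $(j,w,k)$ with $(k,x+w)$ in the set. Starting at $j_0$, the first player can confine the weight to a region exactly when $(j_0,0)$ belongs to a closed set with positions in that region.

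We encode closed sets by doubling the variables, as Grigoriev and Podolskii (2015) do for tropical systems. Give each vertex $j$ two characters, $j$ and $j'$. Introduce a row with entry $\{0\}$ for these two characters and empty entries elsewhere. It forces $T_j=T_{j'}$.

For each challenge at $j$, introduce a further row. For every $k$, give both $k$ and $k'$ the entry
$$\{-w:\ (j,w,k)\text{ is in the challenge}\},$$
and then adjoin $0$ to the entry of $j$. Neuron $x$ of this row is activated exactly once precisely when $x\in T_j$ and no edge of the challenge leads back into $T$. Thus the stopping sets are the doubled finite nonempty closed sets, and Theorem 5 gives the upper bound.

For the lower bound, take two vertices of the first player and the vectors of paragraph 3.3, so that $W=n+1$. Give one vertex the loop $c_1$ and the other the loops $c_2,\dots,c_d$. Join them by an edge of weight $-ne_d$ and a return edge of weight $0$. Since $ne_d$ is a positive integer combination of the $c_i$, there is a closed walk of weight zero, and the first player wins.

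Any bounded play repeats a pair (vertex, accumulated weight), so it contains a nonempty closed walk of weight zero. As the $c_i$ are independent, this walk uses the edge $-ne_d$ some number $p\ge1$ of times. Taking the scalar product with $v_1$ shows that it uses the loop $c_1$ exactly $pn^d$ times. Read cyclically, it therefore contains $n^d$ consecutive uses of this loop. Along them, the first coordinate changes by $(n+1)n^d$. ■

## 4. Conclusions

Triangular self–programming with planar short–range dipoles can index at most five characters in all positions of every window. Whether a given font can be indexed in this way is determined by eight convex hulls for each character.

Success in one window of side $CL^3$, for an absolute constant $C$, guarantees success in all windows. For four or five characters, no smaller order is sufficient, even if the characters are connected. For every other number of characters, a window proportional to $L$ decides the question. In dimension $d$, the exceptional range is $4\le m\le(3^d+1)/2$ and the order is $L^{d+1}$.

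The constants have not been optimized. The characters of paragraph 3.3 are not convex, and the order of the critical window for convex characters is left open.

## References

Akian M., Gaubert S. and Guterman A. (2012): *Tropical polyhedra are equivalent to mean payoff games.*– Int. J. Algebra and Computation, v.22, No.1, 1250001.

Colcombet T., Jurdziński M., Lazić R. and Schmitz S. (2017): *Perfect half space games.*– Proc. LICS 2017, arXiv:1704.05626.

Di C., Proietti D., Telatar I.E., Richardson T.J. and Urbanke R.L. (2002): *Finite–length analysis of low–density parity–check codes on the binary erasure channel.*– IEEE Trans. Information Theory, v.48, No.6, pp.1570–1579.

Grigoriev D. and Podolskii V.V. (2015): *Complexity of tropical and min–plus linear prevarieties.*– Computational Complexity, v.24, pp.31–64, arXiv:1204.4578.

Gurevich Y. and Harrington L. (1982): *Trees, automata, and games.*– Proc. 14th ACM Symp. Theory of Computing, pp.60–65.

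Jurdziński M., Lazić R. and Schmitz S. (2015): *Fixed–dimensional energy games are in pseudo–polynomial time.*– Proc. ICALP 2015, arXiv:1502.06875 (numbering as in the arXiv version).

LeCun Y., Boser B., Denker J.S., Henderson D., Howard R.E., Hubbard W. and Jackel L.D. (1989): *Backpropagation applied to handwritten zip code recognition.*– Neural Computation, v.1, No.4, pp.541–551.

Salo V. and Schabanel J. (2024): *Solitaire of independence.*– arXiv:2409.19360.

Toom A.L. (1980): *Stable and attractive trajectories in multicomponent systems. In*: Multicomponent Random Systems.– New York: Marcel Dekker, pp.549–575.

Zaremba M.B. and Porada E. (1992): *Self–programming of neural networks for indexing and function approximation tasks.*– Appl. Math. and Comp. Sci., v.2, No.2, pp.251–276.
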